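# The Order Capacity of Piecewise Linear Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layered network may be required to send N inputs to N prescribed points of $R^m$. Alternatively, it may be required only to produce a prescribed order type, that is, a prescribed orientation for every m+1 outputs. We show that, for piecewise linear networks with m ≥ 2 and inputs 1, …, N, the weaker requirement is essentially as costly as the stronger one. For N > m, the least number of nodes that suffices for all order types, with depth unrestricted, is $\Theta(\sqrt{mN})$, the same as for exact interpolation. For m = 1, in contrast, $O((N\log N)^{1/3})$ nodes suffice. For m ≥ 2 the least number of weights is $\Theta(mN)$ when the depth or N is at most a fixed power of m, and is within a factor $O(\log N/\log m)$ of mN in general. The proof also shows that, for m ≥ 2 and N ≥ 16m, the largest intrinsic spread of an order type is $\exp(m^{\Theta(mN)})$.

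## 1. INTRODUCTION

The size of a piecewise linear network (PLN) limits the ways in which it can rearrange a finite set of points. Alltop (Reference 1) measured this limit by $N_{max}$, the number of arbitrary input/output pairs that an architecture can fit. He suggested that $N_{max}$ reflects the ability of the network to disturb the multidimensional order of its inputs, and he supported the suggestion by showing that a certain change of order is impossible with one square hidden layer.

This raises a design question. Suppose that the coordinates of the outputs are left free and only their order type is prescribed. How much smaller can the network be?

There is good reason to expect a large saving. For fixed m, an order type of N points in $R^m$ carries only $O(N\log N)$ bits (Reference 2), and deep networks store bits far more cheaply than they store real numbers. On the line the saving does occur. We prove that it disappears in every dimension m ≥ 2. For the inputs 1, …, N, and up to constant factors, the least sizes are as follows.

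| Requirement | Nodes | Weights |
|---|---|---|
| all outputs in $R^m$, N > m | $\sqrt{mN}$ | $mN$ |
| all order types, m = 1 | at most $(N\log N)^{1/3}$ | at most $\sqrt N\,(\log N)^{O(1)}$ |
| **all order types, N > m ≥ 2** | $\sqrt{mN}$ | between $mN\log m/\log N$ and $mN$ |

The last row is the main result. The bound on nodes is tight at all depths. The bound on weights is tight when the depth or N is at most a fixed power of m; otherwise a logarithmic gap remains. The lower bounds allow arbitrary real weights, and they hold for all integer inputs of absolute value at most $2^N$.

The first row comes from the constructions of Reference 3 and a count of dimensions. References 4 and 5 develop digit extraction for discrete labels, and Reference 5 gives the weight bound in the second row. References 6 and 7 obtain linear lower bounds for discrete labels from unfavorably placed inputs. For equally spaced inputs and discrete labels, the known lower bounds rest on counting output patterns. Theorem 4 below shows that counting cannot give the last row.

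Order types were introduced in Reference 8, and Reference 9 shows that they can encode arithmetic. Goodman, Pollack and Sturmfels (Reference 10) used repeated squaring to show that, in fixed dimension, some order types force coordinates of doubly exponential size. This is the geometric starting point of the present report. To obtain the correct dependence on m we must make a constant fraction of all mN coordinates take part, each raising the previous scale to a power $m^{\Omega(1)}$. One ingredient adapts Håstad's Fourier construction of large threshold weights (Reference 11). Our lower bound for networks counts subset sums of monomials, a method from algebraic complexity (References 12 and 13).

Section 2 fixes notation. Section 3 describes the hard order type, whose construction is completed in the Appendix. Section 4 proves the bounds for networks.

## 2. DEFINITIONS AND NOTATION

Throughout, c and C denote positive absolute constants that may change from line to line, and log is the natural logarithm.

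As in Reference 1, the transfer function is $p(t)=\max(-1,\min(1,t))$. An architecture is a list $L^*=(L_0,\dots,L_{K+1})$ with K ≥ 1 hidden layers, input dimension $L_0=d$ and output dimension $L_{K+1}=m$. Each layer applies an affine map to the preceding one, and the hidden layers then apply p coordinatewise. Layer l has $W_l=(L_{l-1}+1)L_l$ weights. Put

$$Wgt=\sum_{l=1}^{K+1}W_l,\qquad Nod=\sum_{l=0}^{K+1}L_l,\qquad N_{dim}=Wgt/m .$$

$N_{max}$ is the largest N for which any N inputs can be sent to any N outputs, both sets being in general position. It satisfies $N_{max}\le N_{dim}$ (see Reference 1). We also use the entropy of the distribution of weights among the layers,

$$H=\sum_{l=1}^{K+1}\frac{W_l}{Wgt}\log\frac{Wgt}{W_l}\ \le\ \log(K+1).$$

Let $Y=(y_1,\dots,y_N)$ be in general position in $R^m$, with N > m. Its *order type* records, for each (m+1)-tuple of indices, the sign of the determinant with columns $(1,y_i)$. Only order types of sets in general position are considered. Any configuration with these signs is a *realization*. A network *realizes* an order type from the inputs $x_1,\dots,x_N$ if its outputs form a realization.

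The *order capacity* $N_{ord}(L^*)$ is the supremum of those N > m for which there are inputs from which $L^*$-networks realize every order type of N points. The inputs must be integer vectors with coordinates of absolute value at most $2^N$. We put $N_{ord}=0$ if there is no such N. Note that the inputs are chosen in favor of the network.

Call the last m+1 points of Y the *frame*. Let Z(Y) be the $(m+1)\times(N-m-1)$ matrix whose columns are the barycentric coordinates of the other points with respect to the frame. Up to a sign that depends only on its position, each square minor of Z(Y) is the determinant of an (m+1)-tuple divided by that of the frame. Every other (m+1)-tuple arises in this way.

A *model* is a matrix of this size with positive column sums. A *copy* of a model is a matrix in which every minor that is nonzero in the model has the same sign as in the model.

Every model yields an order type all of whose realizations Y have Z(Y) a copy of the model. To see this, perturb the model slightly so that all square minors are nonzero, scale each column to have sum 1, and read the columns as barycentric coordinates.

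Suppose columns A, B of a matrix Z have positive entries in rows i, j. Define

$$\lambda_{ij}(A)=\log(Z_{jA}/Z_{iA}),\qquad G_{ij}(A,B)=\lambda_{ij}(B)-\lambda_{ij}(A).$$

We call $G_{ij}(A,B)$ a *gap*, and its exponential a *cross ratio*. Gaps are unchanged by positive scaling of rows and columns. They are additive in the rows and in the columns:

$$G_{ij}+G_{jl}=G_{il},\qquad G(A,B)+G(B,D)=G(A,D).$$

The sign of a gap is the sign of a 2 × 2 minor. Hence **a gap that is positive in a model is positive in every copy.**

### EXAMPLE 1

Consider three rows, named 0, 1 and ∗, and the columns

$$O=(1,1,1),\quad E=(1,-1,4),\quad F=(1,4,-1),\quad C_0=(1,t^7,t^3),$$

where t ≥ 2. We claim that $G_{01}(O,C_0)>\log 2$ in every copy.

Scale the copy so that $O=(1,1,1)$, $E=(1,x_E,y_E)$, $F=(1,x_F,y_F)$ and $C_0=(1,x,y)$. In the model, O is the average of E, F and (1,0,0). By Cramer's rule the copy satisfies

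$$O=c_1E+c_2F+c_3(1,0,0)$$

with positive $c_i$ of sum 1. Since $x_E<0$ and $y_F<0$, we have $c_2x_F>1$ and $c_1y_E>1$. One of $c_1,c_2$ is less than 1/2, so $x_F>2$ or $y_E>2$. The signs of three gaps give $x>x_F$ and $x>y>y_E$. Thus x > 2.

## 3. CHAINS

An *(n, r)-chain* of an order type is a list of n cross ratios $z_1,\dots,z_n$, at fixed positions of Z(Y), such that every realization Y satisfies

$$z_1\ge2,\qquad z_{i+1}\ge z_i^{\,r}\quad(1\le i<n).$$

The first lemma is a form of the repeated squaring in Reference 10.

### LEMMA 1

Adjoin to Example 1 the following columns, for j = 1, 2, …, with $e=10^j$:

$$A_j=(1,t^{e},t^{2e}),\qquad B_j=(1,t^{2e},t^{-e}),\qquad C_j=(1,t^{7e},t^{3e}).$$

Then every copy satisfies

$$G_{01}(O,C_j)>2\,G_{01}(O,C_{j-1}),\qquad G_{0*}(O,C_j)>2^{j-1}\log2 .$$

**Proof.** Write $\alpha(X)=G_{01}(O,X)$ and $\beta(X)=G_{0*}(O,X)$. Each of the following inequalities holds in the model and asserts the sign of one gap, so each holds in every copy:

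$$\alpha(C_{j-1})<\alpha(A_j)<\beta(A_j)<\beta(C_j),$$
$$\alpha(A_j)<\alpha(B_j),\qquad \beta(B_j)<0,\qquad (\alpha-\beta)(B_j)<(\alpha-\beta)(C_j).$$

Therefore both $\beta(C_j)$ and $(\alpha-\beta)(C_j)$ exceed $\alpha(C_{j-1})$. Their sum is $\alpha(C_j)$. Example 1 starts the induction. ∎

The second lemma obtains a large growth factor from each of many unknowns, using only the coefficients 0 and ±1. It adapts the idea of Reference 11.

### LEMMA 2

Let s ≥ 2 and $r=2^{\lceil s/2\rceil}$. There are $q\le2^{s+1}$ real unknowns $\xi=(\xi_1,\dots,\xi_q)$, including distinguished unknowns $\zeta_0,\dots,\zeta_\nu$ with $\nu\ge2^{s-1}$, and a set $\mathcal E\subset\{-1,0,1\}^q$ with the following properties.

(a) The system $\varepsilon\cdot\xi>0$, $\varepsilon\in\mathcal E$, has a solution.

(b) One of its inequalities is $\zeta_0>0$.

(c) Every solution satisfies $\zeta_i>r\zeta_{i-1}$ for $1\le i\le\nu$.

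**Proof.** Let $h=\lceil s/2\rceil$. List the subsets of {1, …, s} having at least h elements as $a_1,\dots,a_\nu$, in order of nondecreasing size. Then $2^{s-1}\le\nu<2^s$. The unknowns are the $\zeta_i$ and one number $\varphi_u$ for each $u\in\{-1,1\}^s$.

Put $\chi_a(u)=\prod_{j\in a}u_j$. For a subcube Q obtained by fixing j coordinates that belong to $a_i$, define the linear form

$$\ell_i(Q)=\sum_{u\in Q}\chi_{a_i}(u)\varphi_u .$$

Consider the trial values

$$\varphi=2^{-s}\sum_{l=1}^\nu R^{2l}\chi_{a_l},\qquad \zeta_i=R^{2i+1}.$$

The sum of $\chi_{a_i}\chi_{a_l}$ over Q vanishes unless the symmetric difference of $a_i$ and $a_l$ consists of fixed coordinates. In that case $a_l\subseteq a_i$, and so $l\le i$. Hence, as R grows,

$$\ell_i(Q)=2^{-j}R^{2i}+O(R^{2i-2}).$$

Fix R so large that $\zeta_{i-1}<\ell_i(Q)<\zeta_i$ for all i and all such Q. Perturb φ slightly so that $\ell_i$ takes different values on any two disjoint such subcubes.

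For each i, let $Q_0$ be the whole cube. For $1\le j\le h$, split $Q_{j-1}$ according to the jth element of $a_i$, and let $Q_j$ be the half on which $\ell_i$ has the smaller trial value. The system consists of $\zeta_0>0$ and, for each i, the inequalities

$$\zeta_{i-1}<\ell_i(Q_h),\qquad \ell_i(Q_j)<\ell_i(Q_{j-1}\setminus Q_j)\quad(1\le j\le h),\qquad \ell_i(Q_0)<\zeta_i .$$

All coefficients are 0 or ±1, and the trial values form a solution. In any solution $\ell_i(Q_{j-1})>2\ell_i(Q_j)$, so $\zeta_i>2^h\zeta_{i-1}$. ∎

### THEOREM 1

Let m ≥ 2 and N ≥ 16m. There is an order type $\omega_{m,N}$ of N points in $R^m$ that has an (n, r)-chain, where n and r are integers satisfying

$$n\ge mN/500,\qquad r\ge\max(2,m^{1/6}).$$

**Outline of Proof.** For bounded m, Lemma 1 suffices. For large m we place about N/6 instances of Lemma 2 in one matrix, each with Θ(m) unknowns. The unknowns of one instance are gaps lying along a diagonal band, so each column in the middle of the matrix serves Θ(m) different instances.

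The columns are arranged so that certain large minors are dominated by their diagonal terms. The sign of one large determinant then tests a sum of Θ(m) gaps. Auxiliary columns force this domination in every copy, and they pass the largest unknown of each instance to the next instance as its unit of scale. The complete proof is in the Appendix.

The *spread* of a configuration is the ratio of the largest to the smallest volume of an m-simplex spanned by its points. The *intrinsic spread* of an order type is the infimum of the spreads of its realizations. Reference 10 shows that its maximum is doubly exponential in N for fixed m. Theorem 1 supplies the dependence on m.

### COROLLARY 1

For m ≥ 2 and N ≥ 16m, the largest intrinsic spread of an order type of N points in $R^m$ lies between $\exp(m^{cmN})$ and $\exp(m^{CmN})$.

**Proof.** A cross ratio is at most the square of the spread, and $z_n\ge2^{r^{n-1}}$. The construction in the Appendix has n ≥ 8, and the lower bound follows.

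For the upper bound we use Theorem 4.1.2 of Reference 14. It states that a nonempty set defined by strict inequalities in k variables, with integer polynomials of degree at most D ≥ 2 and τ-bit coefficients, contains a rational point of bit length $\tau D^{O(k)}$. Apply this to the determinants of the order type, with k = mN and D = m. Clearing denominators gives an integer realization whose coordinates have $m^{O(mN)}$ bits. ∎

## 4. ORDER-REALIZING MAPPINGS

We now show that a small network cannot produce a long chain. The argument uses very little about the transfer function.

### THEOREM 2

Let m ≥ 2, N ≥ 16m and τ ≥ 1. Suppose that an $L^*$-network with arbitrary real weights realizes $\omega_{m,N}$ from integer inputs whose coordinates have absolute value at most $2^\tau$. Then

$$mN\le C\left[\,Wgt\left(1+\frac{H}{\log m}\right)+\log\tau\right].\tag{1}$$

The same holds if p is replaced by any piecewise affine function whose slopes and intercepts are integers of absolute value at most $2^\tau$. This includes the ReLU and the threshold function.

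**Proof.** Write W = Wgt, and let $z_1,\dots,z_n$ be the chain of Theorem 1. If n < 200 or W > n, then (1) is immediate. Assume therefore that n ≥ 200 and W ≤ n.

*The entries of Z are polynomials in the weights.* Let Y be the list of outputs. Compose the output layer with the affine map that sends a point to its first m barycentric coordinates with respect to the frame of Y. This gives a new weight vector $\theta^*$ for the same architecture.

For each input, replace every hidden neuron by the affine piece that it uses on that input. Each entry of Z(Y) then has the form $\Phi(\theta^*)$, where Φ is an integer polynomial of degree at most one in the weights of each layer. The entries of the last row are included, since each is one minus the sum of the others in its column.

Let ‖Φ‖ be the sum of the absolute values of the coefficients. This norm is submultiplicative. Each layer increases a bound on it by a factor of at most $2^{\tau+1}W$, and so does the formation of the last row. Thus

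$$\|\Phi\|\le B=(2^{\tau+1}W)^{K+2}.$$

Since $K+2\le W$, we have $\log_2B\le3\tau W^2$.

*A chain has many subset sums.* Order the $r^n$ numbers $z^e=\prod z_i^{e_i}$, for $e\in\{0,\dots,r-1\}^n$, according to the value of $\sum e_ir^{i-1}$. The ratio of two consecutive numbers has the form

$$z_i\Big/\prod_{j<i}z_j^{\,r-1}.$$

By induction on i and the inequality $z_{i+1}\ge z_i^r$, this ratio is at least $z_1\ge2$. Each number therefore exceeds the sum of its predecessors. Consequently all $2^{r^n}$ subset sums are distinct.

*Counting polynomials.* Write $z_i=f_i(\theta^*)/g_i(\theta^*)$, where $f_i$ and $g_i$ are products of two of the polynomials Φ. For each set E of exponent vectors define

$$\Psi_E=\sum_{e\in E}\ \prod_{i=1}^nf_i^{\,e_i}g_i^{\,r-1-e_i}.$$

These polynomials take distinct values at $\theta^*$, so they are distinct. Each has degree at most $D=2n(r-1)$ in the weights of each layer, and norm at most $r^nB^D$. The number of monomials available to them is

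$$M=\prod_{l=1}^{K+1}\binom{W_l+D}{W_l}.$$

Hence $2^{r^n}\le(3r^nB^D)^M$, which gives

$$r^n\le M\,(2+nr+6nr\tau W^2)\le8n^3r\tau M.\tag{2}$$

Now $W_l+D\le2nr$, and $\log x\le x/8+\log8-1$ for x > 0. Therefore

$$\log M\le\sum_lW_l\log\frac{2enr}{W_l}=W\Big(\log(2er)+\log\frac nW+H\Big)\le\frac n8+W\big(\log(16r)+H\big),$$

where e is here the base of the logarithm. Since r ≥ 2 and n ≥ 200, we also have

$$n/8\le(n\log r)/5,\qquad 8n^3r\le r^{n/5},\qquad 16r\le r^5 .$$

Taking logarithms in (2) yields

$$\tfrac35\,n\log r\le W(5\log r+H)+\log\tau .$$

Divide by log r, and use $n\ge mN/500$ and $r\ge\max(2,m^{1/6})$. ∎

For upper bounds we use the following case of Theorem 3.1 and Proposition 3.4 of Reference 3. A (d, $L_1$, $L_2$, m)-PLN maps any N distinct inputs to any N outputs provided

$$4\lfloor L_1/2\rfloor\lfloor L_2/(2m)\rfloor\ge N.\tag{3}$$

A PLN with K ≥ 2 hidden layers of width L ≥ m+1 does so provided

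$$4\lfloor K/2\rfloor\Big\lfloor\frac{L-m-1}2\Big\rfloor\Big\lfloor\frac{L-m-1}{2m}\Big\rfloor\ge N.\tag{4}$$

### THEOREM 3

Let m ≥ 2.

(a) Every architecture satisfies

$$N_{ord}\le C\,N_{dim}\Big(1+\frac H{\log m}\Big)\qquad\text{and}\qquad N_{ord}\le C\,\frac{Nod^2}m .$$

(b) Let N > m. Consider all architectures with d = 1 that realize every order type of N points in $R^m$ from the inputs 1, …, N. Their least number of nodes is $\Theta(\sqrt{mN})$. Their least number of weights lies between $c\,mN\log m/\log N$ and $C\,mN$. For fixed a ≥ 1, the least number of weights among those with $K\le m^a$ is $\Theta(mN)$, with constants depending only on a.

(c) Suppose that all hidden layers have the same width $L\ge\max(d,4m)$, and that $2\le K\le m^a$. Then $N_{max}$, $N_{ord}$ and $N_{dim}$ agree up to factors depending only on a.

**Proof.** (a) Suppose that all order types of N > m points are realized. The outputs affinely span $R^m$, so $L_K\ge m$ and $N_{dim}>m$. This proves the first bound when N < 16m.

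When N ≥ 16m, apply Theorem 2 with τ = N. The term C log N is at most mN/2 unless N is bounded by an absolute constant. In that exceptional case the bound is trivial.

For the second bound, put $\pi_l=W_l/Wgt$. Jensen's inequality gives $H\le2\log\sum\sqrt{\pi_l}$. Also $\sqrt{W_l}\le(L_{l-1}+L_l)/\sqrt2$. Thus

$$Wgt\,(1+H)\le Wgt\cdot\exp(H)\le\Big(\sum_l\sqrt{W_l}\Big)^2\le2\,Nod^2 .$$

The second bound now follows from the first.

(b) The widths $L_1=2\lceil\sqrt{mN}\,\rceil$ and $L_2=2m\lceil\sqrt{N/m}\,\rceil$ satisfy (3). They use $O(\sqrt{mN})$ nodes and O(mN) weights.

The lower bounds come from (a). If $Wgt\le mN$, then $H\le\log Wgt\le2\log N$. If $K\le m^a$, then $H\le(a+1)\log m$.

(c) Here $L-m-1\ge L/2\ge2m$. The left side of (4) is therefore at least 4m and at least $\lfloor K/2\rfloor L^2/(16m)$. Since $Wgt\le(K+1)(L+1)L$, both $N_{max}$ and $N_{ord}$ are at least $cN_{dim}$. The reverse inequalities follow from $N_{max}\le N_{dim}$ and from (a). ∎

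The last theorem shows that the cost in Theorem 3 does not come from the number of order types. Its proof combines (3) with the digit extraction of References 4 and 5.

### THEOREM 4

Fix positive integers m and a. For every N ≥ 2 there is an architecture with $O((N\log N)^{1/3})$ nodes that maps the inputs 1, …, N to any prescribed outputs in $\{0,\dots,N^a\}^m$. In particular, this many nodes realize every order type on the line.

**Proof.** One neuron can pass on a bounded value by working in its linear range. One neuron can also test an inequality between integers. Hence the binary digits of an integer can be removed one at a time, starting with the leading digit, at a cost of O(1) nodes per digit.

An output vector has $b=\Theta(\log N)$ binary digits. Let ℓ ≥ 1 be a power of two of order $(N/b^2)^{1/3}$. The network has three parts.

1. It writes $i-1=\ell\alpha+\beta$ with $0\le\beta<\ell$. This takes O(log N) nodes.
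2. It carries β forward and maps α to the integer whose ℓb digits list the outputs of block α. By (3) this takes $O(\sqrt{N/\ell})$ nodes.
3. It removes these ℓb digits in turn. If a digit is 1 and belongs to position β of the block, it adds the appropriate power of two to one of m accumulators. This condition is a conjunction of three integer inequalities, so each digit costs O(1) nodes.

The total is $O(\log N+\sqrt{N/\ell}+\ell b)=O((N\log N)^{1/3})$. ∎

### Remarks

Theorem 2 concerns a single order type, and it allows the inputs to be chosen after that order type is known. It therefore applies to unlabeled order types as well. Some restriction on the inputs is necessary in that theorem, since the inputs could otherwise be a realization themselves. The restriction is mild, because their bit length τ enters only through log τ.

We have not determined whether the factor $1+H/\log m$ in the bound on weights is necessary. For m = 2 the least number of weights lies between $cN/\log N$ and CN. A longer chain cannot close this gap, since Corollary 1 shows that $n\log r=O(mN\log m)$ for every (n, r)-chain with n ≥ 2.

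## 5. SUMMARY

In two or more output dimensions, prescribing the order type of the outputs of a PLN requires as many nodes, up to a constant factor, as prescribing their coordinates. This holds at every depth and for equally spaced inputs. The same is true of weights when the depth or the number of points is polynomial in the output dimension, and it is true within a logarithmic factor in general. On the line, order is much cheaper than coordinates.

The difference arises because orientations in the plane and above can force many widely separated scales. Once the affine piece used by each neuron is fixed, the outputs are polynomials of degree one in each layer, and such polynomials cannot generate these scales from few weights. This gives a quantitative form to the connection between order and mapping capability proposed in Reference 1.

## Appendix

## PROOF OF THEOREM 1

It suffices to construct a model in every copy of which the chain inequalities hold. Entries not specified below are zero, and any columns left over are filled with ones. In this appendix the letter c is an index.

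### LEMMA 3

Let A be a k × k matrix with positive entries, and let R ≥ 1. Suppose that $A_{ij}A_{i'j'}\ge R\,A_{ij'}A_{i'j}$ whenever i < i′ and j < j′. Then

$$\Big|\det A\Big/\prod_iA_{ii}-1\Big|\le k!/R .$$

**Proof.** Exchanging an inverted pair in a permutation reduces the number of inversions. It also multiplies the absolute value of the corresponding term of the determinant by at least R. Hence every term other than the diagonal term has absolute value at most $\prod A_{ii}/R$. ∎

### The case 2 ≤ m ≤ 17

Put $n=\lfloor(N-m-2)/3\rfloor$, so that $n\ge N/4\ge8$. Use the 3n+1 columns of Example 1 and Lemma 1 with $j\le n-1$. The cross ratios $\exp G_{01}(O,C_j)$, for $0\le j<n$, form an (n, 2)-chain. The required bounds on n and r hold because m ≤ 17.

### The model for m ≥ 18

Apply Lemma 2 with $s=\lfloor\log_2(m-2)\rfloor-2$. Then s ≥ 2 and $2^s>m/9$. Put

$$k=2q+1,\qquad J=\lfloor(N-8m)/6\rfloor .$$

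Thus k is odd, $5\le k\le m-1$, and $J\ge N/13$. We use k+2 rows, named 0, 1, …, k and ∗.

Number the unknowns of Lemma 2 so that $\xi_1=\zeta_\nu$. Choose a solution $\xi^*$ with $\varepsilon\cdot\xi^*\ge3$ for all $\varepsilon\in\mathcal E$, and define

$$w_{2i-1}=\xi_i^*,\qquad w_{2i}=-\xi_i^*\quad(1\le i\le q),\qquad w_k=0 .$$

Note that $w_1>0$. Choose constants in the following order:

$$\Gamma=10^{k+1},\qquad \sigma>\max(\Gamma,6w_1),\qquad \Lambda>2\big(4\Gamma+\sigma^J\max_c|w_c|\big).$$

A large number t and then a small number δ > 0 will be chosen in Step 1. Put $\sigma_b=\sigma^b$ for $1\le b\le J$, and $\sigma_b=0$ for other integers b. Put $\eta_0=0$, $\eta_j=3\Gamma$ for odd j, and $\eta_j=-\Gamma$ for even j ≥ 2.

Every column below has entry 1 in row 0. There are three kinds.

*Seed columns.* These are the columns of Example 1 and Lemma 1 with j ≤ k, placed in rows 0, 1, ∗. In every copy,

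$$G_{0*}(O,C_k)>\mu:=2^{k-1}\log2\ \ge\ \max\big(8,\log(2\,k!)\big).\tag{A1}$$

*Main columns.* These have positive entries in all k+2 rows, as given in Table A-1. The columns $P_g,Q_g$ form *group g*, for $1\le g\le J+k-1$. The columns $R_g,S_g$ are present for $1\le g\le J+k-2$. Their purpose is to separate groups g and g+1.

TABLE A-1. Exponents of the Main Columns.

| Column | $\log_t(Z_c/Z_{c-1})$, $1\le c\le k$ | $\log_tZ_*$ |
|---|---|---|
| $Q_g$ | $\Lambda g$ | $0$ |
| $P_g$ | $\Lambda g+w_c\,\sigma_{g-c+1}$ | $2w_1\sigma_g$ |
| $R_g$ | $\Lambda(g+\frac12)$ | $-1$ |
| $S_g$ | $\Lambda(g+\frac12)+\eta_c-\eta_{c-1}$ | $2\Gamma-1$ |

*Test columns.* For $1\le b\le J$, put $\Lambda_b=\Lambda\sum_{c=1}^k(b+c-1)$. The columns $V_b^+$ and $V_b^-$ are given in Table A-2.

TABLE A-2. Entries of the Test Columns.

| Column | Row j, $1\le j<k$ | Row k | Row ∗ |
|---|---|---|---|
| $V_b^+$ | $-(-1)^j\delta$ | $t^{\Lambda_b+2\sigma_b}$ | $t^{\sigma_b/3}$ |
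| $V_b^-$ | $(-1)^j\delta$ | $t^{\Lambda_b+\sigma_b}$ | $t^{-\sigma_b/3}$ |

The number of columns is

$$(3k+4)+2(J+k-1)+2(J+k-2)+2J=6J+7k-2\le N-m-1 .$$

All column sums are positive when δ is small.

### Step 1. Signs in the model

Fix b with $1\le b\le J$, and a set $I\subseteq\{1,\dots,k\}$. Select columns $X_1,\dots,X_k$ by taking $X_c=P_{b+c-1}$ for $c\in I$ and $X_c=Q_{b+c-1}$ otherwise. Put

$$T_b(I)=\sum_{c=1}^k\lambda_{c-1,c}(X_c).$$

Let $\Delta_j$ be the minor of these k columns on the rows {0, …, k} with row j omitted. The diagonal product of $\Delta_0$ divided by that of $\Delta_k$ is $\exp T_b(I)$. For a test column V, the determinant of $(V,X_1,\dots,X_k)$ on rows 0, …, k is

$$Z_{0V}\Delta_0-Z_{kV}\Delta_k+\sum_{j=1}^{k-1}(-1)^jZ_{jV}\Delta_j ,\tag{A2}$$

since k is odd.

In the model, every gap $G_{c-1,c}$ from one group to the next is a fixed positive multiple of log t. By additivity and Lemma 3, each $\Delta_j$ is asymptotic to its diagonal product as t grows. In particular

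$$\Delta_0/\Delta_k=(1+o(1))\,t^{\,\Lambda_b+\sigma_b\sum_{c\in I}w_c}.$$

For $\varepsilon\in\mathcal E$ define

$$I(\varepsilon)=\{2i-1:\varepsilon_i=1\}\cup\{2i:\varepsilon_i=-1\},\qquad I'(\varepsilon)=\bigcup_{\varepsilon_i=-1}\{2i-1,2i\}.$$

The sum of $w_c$ over $I(\varepsilon)$ is $\varepsilon\cdot\xi^*\ge3$. The sum over $I'(\varepsilon)$ is 0. We may therefore choose t large, and then δ small, so that for all b and ε:

- the determinant (A2) is positive for $V=V_b^+$ and $I=I(\varepsilon)$;
- the determinant (A2) is negative for $V=V_b^-$ and $I=I'(\varepsilon)$.

This completes the model. From now on Z is an arbitrary copy.

### Step 2. Consecutive groups are separated

In the model, the ∗-exponents of $R_g,O,C_k,S_g$ are $-1,\ 0,\ 3\cdot10^k,\ 2\Gamma-1$, which increase. The three gaps between them are thus positive in Z. By additivity and (A1),

$$G_{0*}(R_g,S_g)>\mu .$$

The model also has $G_{*i}(R_g,S_g)>0$ for odd i, and $G_{j0}(R_g,S_g)>0$ for even j ≥ 2. These signs persist in Z. Hence $G_{ji}(R_g,S_g)>\mu$ for every even j ≥ 0 and every odd i. In particular,

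$$|G_{c-1,c}(R_g,S_g)|>\mu\qquad(1\le c\le k).$$

Let X be in group g and X′ in group g+1. By the choice of Λ, the values of $\lambda_{c-1,c}$ at $R_g$ and at $S_g$ lie strictly between its values at X and X′. This holds in the model, and therefore in Z. Consequently

$$G_{c-1,c}(X,X')>\mu\qquad(1\le c\le k).$$

By additivity, Lemma 3 applies to every $\Delta_j$ with $R=2\,k!$. Each $\Delta_j$ lies between 1/2 and 3/2 times its diagonal product. Thus, in Z,

$$\Delta_j>0,\qquad \big|\log(\Delta_0/\Delta_k)-T_b(I)\big|\le\log3<2.\tag{A3}$$

### Step 3. Each band satisfies the inequalities of Lemma 2

Define a vector $\xi^{(b)}$ of gaps of Z by

$$\xi_i^{(b)}=G_{c-1,c}(Q_{b+c-1},P_{b+c-1}),\qquad c=2i-1,\quad 1\le i\le q .$$

Write $\zeta_i^{(b)}$ for its distinguished coordinates, and put $\gamma_b=G_{0k}(V_b^-,V_b^+)$.

Take $V=V_b^+$ and $I=I(\varepsilon)$. The determinant (A2) is positive, and every term of its final sum is negative. Hence $Z_{0V}\Delta_0>Z_{kV}\Delta_k$, and (A3) gives

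$$T_b(I(\varepsilon))>\lambda_{0k}(V_b^+)-2 .$$

Take instead $V=V_b^-$ and $I=I'(\varepsilon)$. The determinant is negative, and every term of the final sum is positive. Hence

$$T_b(I'(\varepsilon))<\lambda_{0k}(V_b^-)+2 .$$

The sets $I(\varepsilon)$ and $I'(\varepsilon)$ contain the same even indices. The index 2i−1 lies only in the first if $\varepsilon_i=1$, only in the second if $\varepsilon_i=-1$, and in neither if $\varepsilon_i=0$. Subtracting the two inequalities therefore gives

$$\varepsilon\cdot\xi^{(b)}=T_b(I(\varepsilon))-T_b(I'(\varepsilon))>\gamma_b-4\qquad(\varepsilon\in\mathcal E).$$

If $\gamma_b\ge8$, then $\xi^{(b)}$ solves the system of Lemma 2, and

$$\zeta_0^{(b)}>\gamma_b/2,\qquad \zeta_i^{(b)}>r\,\zeta_{i-1}^{(b)}\quad(1\le i\le\nu).\tag{A4}$$

### Step 4. The bands are linked

In the model, $G_{*k}(V_b^-,V_b^+)=(\sigma_b/3)\log t>0$. Hence, in Z,

$$\gamma_b>G_{0*}(V_b^-,V_b^+).$$

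The ∗-exponents of $V_1^-,O,C_k,V_1^+$ increase in the model, because σ > Γ. By (A1), $\gamma_1>\mu\ge8$.

For b < J, the ∗-exponents of $V_{b+1}^-,Q_b,P_b,V_{b+1}^+$ also increase, because $\sigma>6w_1$. Moreover, the model has $G_{1*}(Q_b,P_b)=w_1\sigma_b\log t>0$. Therefore, in Z,

$$\gamma_{b+1}>G_{0*}(Q_b,P_b)>G_{01}(Q_b,P_b)=\zeta_\nu^{(b)}.\tag{A5}$$

If $\gamma_b\ge8$, then (A4) and (A5) give $\gamma_{b+1}>r^\nu\gamma_b/2\ge8$. By induction, (A4) holds for every b. It follows that $\zeta_2^{(1)}>\log2$ and

$$\zeta_2^{(b+1)}>r^2\gamma_{b+1}/2>r\,\zeta_\nu^{(b)}\qquad(b<J).$$

Thus the exponentials of

$$\zeta_2^{(1)},\dots,\zeta_\nu^{(1)},\ \zeta_2^{(2)},\dots,\zeta_\nu^{(2)},\ \dots,\ \zeta_2^{(J)},\dots,\zeta_\nu^{(J)}$$

form an (n, r)-chain, with

$$n=J(\nu-1)\ge\frac N{13}\,2^{s-2}\ge\frac{mN}{468}.$$

In particular n ≥ 8. Finally, $r\ge\max\big(2,\sqrt{m/9}\,\big)\ge m^{1/6}$. This proves Theorem 1. ∎
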